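# A short proof of the finite-time convergence theorem for stochastic continuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic continuation is simulated annealing on a finite set with a temperature-dependent energy and a temperature-dependent proposal matrix, both convergent as the temperature vanishes. Suppose that the limit proposal is irreducible with symmetric support, that moves outside this support become superexponentially rare, and that the limit landscape has difficulty $D>0$. Robini and Reissman showed that suitably tuned piecewise-constant exponential cooling then achieves a convergence exponent arbitrarily close to $1/D$. Their proof rests on the large deviation theory of generalized simulated annealing.

We prove the theorem from first principles, using one flow inequality across cuts and one pigeonhole count. No spanning trees, cycle decomposition or mixing estimates are needed. We also determine exactly which of the cooling parameters in the original statement achieve the announced exponent.

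## 1. Introduction

Let $U$ be a nonconstant energy function to be minimized over a finite set $E$, normalized so that $\min U=0$. We write $G=\{U=0\}$ for the set of ground states and $\delta=\min_{x\notin G}U(x)$ for the energy gap. Simulated annealing (SA) searches for $G$ with a Markov chain $(X_n)$ that draws its moves from an irreducible Markov matrix $q$ and accepts uphill moves less and less often as a temperature decreases. Its error after $n$ steps is
$$
M(n)=\max_{x\in E}P(X_n\notin G\mid X_0=x).
$$

Two constants govern this error. Let $\eta(x,y)$ be the minimum, over all paths from $x$ to $y$ whose steps have positive $q$-probability, of the largest energy on the path, endpoints included. The *depth* of $x\notin G$, the *critical height* and the *difficulty* are
$$
h(x)=\min_{y\in G}\eta(x,y)-U(x),\qquad H=\max_{x\notin G}h(x),\qquad D=\max_{x\notin G}\frac{h(x)}{U(x)}. \tag{1}
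$$
We assume $D>0$ throughout, since the theorem under study divides by $D$. Hajek (1988) identified $H$ as the threshold for logarithmic cooling. Catoni (1992) proved that $1/D$ is the best exponent of polynomial decay of $M$ when the schedule may depend on the horizon. Trouvé (1996) extended this result to generalized SA (GSA), for which piecewise-constant schedules were analyzed by Cot and Catoni (1998) and Catoni (1999).

Stochastic continuation (SC) lets both $U$ and $q$ vary with the temperature. Robini and Reissman (2011, Theorem 2; see also 2013) proved that, under assumptions (A1)–(A3) below, SC can still approach the exponent $1/D$. They show that SC is an instance of GSA, compute its virtual energy from a spanning-tree formula, and invoke the convergence theorem of Catoni (1999). Most of the work lies in that theorem, which builds on the Freidlin–Wentzell graph formulas, the decomposition of $E$ into cycles, and exit estimates. Every earlier proof known to us goes through this theory, and recent applications continue to rely on it (Fukushima-Kimura and Sakai, 2026).

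The proof given here uses only textbook facts about finite Markov chains. Several of its ingredients have antecedents. The stage-by-stage treatment of the schedule comes from Cot and Catoni (1998) and Catoni (1999). Balance across cuts was applied to annealing by Connors and Kumar (1988). The estimates of Proposition 2 are standard in the theory of rare transitions; the second is usually derived from graph formulas or from capacities (see Gaudillière and Landim, 2014, for nonreversible capacities). Neglecting slow states of small mass is also the principle behind analyses of annealed samplers by weak Poincaré inequalities (Huang et al., 2025; see also He et al., 2026). Our contribution is the shortcut: we ask only whether each stage visits $G$, and we answer by counting visits.

Section 2 defines SC and explains the plan. Section 3 establishes three estimates at constant temperature, and Section 4 deduces the theorem.

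## 2. Definitions and main ideas

An *SC process* with target landscape $(E,U,q)$ is a family $(Q_\tau)_{\tau>0}$ of Markov matrices with off-diagonal entries
$$
Q_\tau(x,y)=q_\tau(x,y)\exp\bigl(-(U_\tau(y)-U_\tau(x))^+/\tau\bigr),
$$
where the $q_\tau$ are Markov matrices, and $U_\tau\to U$ and $q_\tau\to q$ pointwise as $\tau\to0$. Given temperatures $(\tau_n)$, the *SC algorithm* is the chain $(X_n)$ whose $n$th transition matrix is $Q_{\tau_n}$. All our statements are made under the assumptions of Robini and Reissman:

- **(A1)** $q$ is irreducible.
- **(A2)** If $q(x,y)=0$, then $q_\tau(x,y)^\tau\to\mathbf 1_{\{x=y\}}$ as $\tau\to0$.
- **(A3)** $q(x,y)>0$ if and only if $q(y,x)>0$.

We only consider temperatures small enough for $Q_\tau$ to be irreducible. It need not be reversible.

The schedule consists of stages of $K$ steps, and the temperature is divided by $r>1$ from one stage to the next. The proof combines two bounds, valid up to subexponential factors. A stage at temperature $r\tau$ visits $G$ and then ends at $x$ with probability at most $e^{-U(x)/(r\tau)}$. A stage at temperature $\tau$ started from $x$ misses $G$ with probability at most $e^{U(x)/\tau}K^{-1/D}$. The second bound survives being raised to the power $1/r$, and then $U(x)$ cancels in the product. So the probability that one stage visits $G$ and the next does not is at most about $K^{-1/(rD)}$.

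We write $a\lesssim b$ when $a\le e^{o(1/\tau)}\,b$ as $\tau\to0$. The factor may depend on the SC process and on the exponent $\alpha$ introduced in Proposition 3. It is uniform in all other variables, including numbers of steps.

## 3. Estimates at constant temperature

For $x\ne y$, put $c(x,y)=e^{-U(x)/\tau}Q_\tau(x,y)$. The definition of $Q_\tau$ and (A2) give
$$
\lim_{\tau\to0}-\tau\ln c(x,y)=
\begin{cases}\max\{U(x),U(y)\}&\text{if }q(x,y)>0,\\ +\infty&\text{otherwise.}\end{cases}
$$
For $\emptyset\ne S\subsetneq E$, let $c(S)=\sum_{u\in S,\,v\notin S}c(u,v)$. Then $-\tau\ln c(S)$ tends to
$$
w(S)=\min\bigl\{\max\{U(u),U(v)\}: u\in S,\ v\notin S,\ q(u,v)>0\bigr\}.
$$
This number is finite by (A1) and equals $w(E\setminus S)$ by (A3). Moreover, $w(S)\le\eta(x,y)$ whenever $x\in S$ and $y\notin S$, because every path from $x$ to $y$ leaves $S$. As there are finitely many sets $S$, there is a factor $\lambda=e^{o(1/\tau)}\ge1$ such that
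$$
\frac{c(E\setminus S)}{c(S)}\le\lambda
\quad\text{and}\quad
\frac1{c(S)}\le\lambda\,e^{\eta(x,y)/\tau}
\qquad\text{for all }S,\ x\in S,\ y\notin S. \tag{2}
$$

The first proposition applies (2) to the level sets of a nearly invariant measure, viewed as a density with respect to $e^{-U/\tau}$.

**Proposition 1.** *Let $m$ be a finite nonnegative measure on $E$, and let $s\ge0$ satisfy $m(S)-(mQ_\tau)(S)\le s$ for all $S\subset E$. Then $f(x)=m(x)e^{U(x)/\tau}$ satisfies*
$$
f(x)\lesssim f(y)+s\,e^{\eta(x,y)/\tau}\qquad\text{for all }x,y\in E.
$$

**Proof.** We may assume $f(x)>f(y)$. Put $R=s\,e^{\eta(x,y)/\tau}$. Let $a<b$ be consecutive values of $f$ in $[f(y),f(x)]$, and let $S=\{f\ge b\}$. Then $x\in S$, $y\notin S$, and $f\le a$ outside $S$. Since $m(S)-(mQ_\tau)(S)$ is the flow out of $S$ minus the flow into $S$,
$$
s\ge\sum_{u\in S,\,v\notin S}\bigl(f(u)c(u,v)-f(v)c(v,u)\bigr)\ge b\,c(S)-a\,c(E\setminus S).
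$$
By (2), $b\le\lambda(a+R)$, and so $b+R\le2\lambda(a+R)$. Fewer than $|E|$ such steps lead from $f(y)$ to $f(x)$. Hence $f(x)\le(2\lambda)^{|E|}(f(y)+R)$. ∎

Let $P_x^\tau$ be the law of the homogeneous chain $(Y_n)$ with matrix $Q_\tau$ started at $x$, and let $T=\min\{n\ge0:Y_n\in G\}$. For $x\notin G$, let $p(x)>0$ be the probability that this chain reaches $G$ before returning to $x$.

**Proposition 2.** *We have*
$$
Q_\tau^n(x,y)\lesssim e^{(U(x)-U(y))/\tau}\qquad(x,y\in E,\ n\ge0), \tag{3}
$$
$$
1/p(x)\lesssim e^{h(x)/\tau}\qquad(x\notin G). \tag{4}
$$

**Proof.** Let $\theta_\tau$ be the invariant distribution of $Q_\tau$. Proposition 1 with $m=\theta_\tau$ and $s=0$ gives
$$
\theta_\tau(y)/\theta_\tau(x)\lesssim e^{(U(x)-U(y))/\tau}\qquad(x,y\in E). \tag{5}
$$
Invariance implies $\theta_\tau(x)Q_\tau^n(x,y)\le\theta_\tau(y)$, and (3) follows.

Now fix $x\notin G$, and let $m(z)=\sum_{n\ge0}P_x^\tau(Y_n=z,\ T>n)$ be the expected number of visits to $z$ before $T$. This measure is finite, vanishes on $G$, and satisfies $m(x)=1/p(x)$. The Markov property gives $m(z)\le\mathbf 1_{\{z=x\}}+(mQ_\tau)(z)$, so Proposition 1 applies with $s=1$. It yields $e^{U(x)/\tau}/p(x)\lesssim e^{\eta(x,y)/\tau}$ for every $y\in G$, which is (4). ∎

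The next proposition replaces the analysis of cycles. Its point is that a trajectory avoiding $G$ for a long time must keep returning to the same states.

**Proposition 3.** *Fix $\alpha>0$. For all $x\in E$ and all integers $K\ge1$,*
$$
P_x^\tau(T\ge K)\lesssim\bigl(e^{H/\tau}/K\bigr)^{\alpha}, \tag{6}
$$
$$
P_x^\tau(T\ge K)\lesssim e^{U(x)/\tau}K^{-1/D}. \tag{7}
$$

**Proof.** Let $j=\lfloor K/(2|E|)\rfloor$. Call a time $n$ *slow* if $Y_n\notin G$ and, after time $n$, the chain returns to the state $Y_n$ at least $j$ times before it next enters $G$. By the strong Markov property,
$$
P_x^\tau(n\text{ is slow})=\sum_{y\notin G}Q_\tau^n(x,y)(1-p(y))^j.
$$
If $T\ge K$, then all times in $\{0,\dots,K-1\}$ are slow, except possibly the last $j$ visits to each state within this interval. At least $K-|E|j\ge K/2$ of them are therefore slow, and Markov's inequality gives
$$
P_x^\tau(T\ge K)\le2\max_{n<K}P_x^\tau(n\text{ is slow}).
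$$
For $0<p\le1$ we have $(1-p)^j\le e^{1-pK/(2|E|)}\le C(pK)^{-\alpha}$, where $C$ depends only on $\alpha$ and $|E|$. Using (4), we obtain
$$
P_x^\tau(T\ge K)\lesssim K^{-\alpha}\max_{n<K}\sum_{y\notin G}Q_\tau^n(x,y)\,e^{\alpha h(y)/\tau}.
$$
Since $h(y)\le H$, this proves (6). For (7), take $\alpha=1/D$ and use (3) together with $h(y)/D\le U(y)$. ∎

## 4. Convergence in finite time

Fix $A>0$, $B>0$ and an integer $\sigma\ge1$. We consider the SC algorithm with cooling sequence
$$
\tau_n^{\sigma,K}=\frac A{\ln K}\exp\Bigl(-\frac B\sigma\Bigl\lfloor\frac{n-1}K\Bigr\rfloor\Bigr),\qquad1\le n\le\sigma K, \tag{8}
$$
and we set
$$
r=e^{B/\sigma},\qquad t_k=\frac{A}{r^k\ln K},\qquad\kappa=\frac{\delta e^B}{rA}.
$$
Stage $k\in\{0,\dots,\sigma-1\}$ leads from $X_{kK}$ to $X_{(k+1)K}$ at temperature $t_k$, and $e^{-\delta/t_{\sigma-1}}=K^{-\kappa}$. Each $1/t_k$ is a fixed multiple of $\ln K$, so from now on $\lesssim$ hides a factor $K^{o(1)}$ as $K\to\infty$.

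**Proposition 4.** *If $A>H$, then $M(\sigma K)\lesssim K^{-1/(rD)}+K^{-\kappa}$.*

**Proof.** Fix any initial state. Let $W_k$ be the event that $X_n\in G$ for some $n$ with $kK\le n<(k+1)K$. Conditioning on the first such $n$ and on $X_n$, we get from (3)
$$
P\bigl(W_k,\ X_{(k+1)K}=x\bigr)\lesssim e^{-U(x)/t_k}\qquad(x\in E). \tag{9}
$$
Considering the first stage that misses $G$, if there is one, gives
$$
P(X_{\sigma K}\notin G)\le P(W_0^c)+\sum_{k=1}^{\sigma-1}P(W_{k-1}\setminus W_k)+P(W_{\sigma-1},\ X_{\sigma K}\notin G).
$$
By (6), the first term is $\lesssim K^{-\alpha(1-H/A)}$, which is at most $K^{-1/(rD)}$ for a large enough fixed $\alpha$. By (9), the last term is $\lesssim e^{-\delta/t_{\sigma-1}}=K^{-\kappa}$. For the remaining terms, we use the Markov property at time $kK$ and (9) with $t_{k-1}=rt_k$, then the inequality $u\le u^{1/r}$ on $[0,1]$, and finally (7):
$$
\begin{aligned}
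P(W_{k-1}\setminus W_k)&\lesssim\sum_{x\in E}e^{-U(x)/(rt_k)}P_x^{t_k}(T\ge K)\\
&\le\sum_{x\in E}\Bigl(e^{-U(x)/t_k}P_x^{t_k}(T\ge K)\Bigr)^{1/r}\lesssim K^{-1/(rD)}.\qquad∎
\end{aligned}
$$

This completes the convergence estimate. The following converse serves only to identify the exact range of admissible parameters and to turn a lower limit into a limit.

**Proposition 5.** *We have $K^{-\kappa}\lesssim M(\sigma K)$.*

**Proof.** Taking $x\in G$ in (5) gives $\theta_\tau\lesssim e^{-U/\tau}$, and summing (5) over $y$ gives $e^{-U/\tau}\lesssim\theta_\tau$. As $U\ge0$, it follows that $\theta_{t_k}\lesssim\theta_{t_{k-1}}$ pointwise.

Draw $X_0$ from $\theta_{t_0}$, and let $\nu_k$ be the law of $X_{(k+1)K}$, so that $\nu_0=\theta_{t_0}$. If $\theta_{t_{k-1}}\lesssim\nu_{k-1}$, then $\theta_{t_k}\lesssim\nu_{k-1}$, and multiplying by $Q_{t_k}^K$ gives $\theta_{t_k}\lesssim\nu_k$. By induction,
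$$
K^{-\kappa}\lesssim\theta_{t_{\sigma-1}}(E\setminus G)\lesssim\nu_{\sigma-1}(E\setminus G)\le M(\sigma K).\qquad∎
$$

We can now state the theorem of Robini and Reissman, with the range of $A$ made explicit.

**Theorem 1.** *Consider an SC process satisfying (A1)–(A3) whose target landscape has difficulty $D>0$. Let $\varepsilon>0$, and choose any real $B$ and integer $\sigma$ with*
$$
B>\ln\frac H{D\delta},\qquad\sigma\ge\frac B{\ln(1+\varepsilon)}. \tag{10}
$$
*Then there exists $A>H$ such that the SC algorithms with cooling sequences (8) satisfy*
$$
\liminf_{K\to\infty}\,-\frac{\ln M(\sigma K)}{\ln(\sigma K)}\ge\frac1{(1+\varepsilon)D}. \tag{11}
$$
*More precisely, for $A>H$, the bound (11) holds if and only if*
$$
A\le(1+\varepsilon)\,e^{-B/\sigma}D\delta e^B. \tag{12}
$$
*This includes every $A$ in the nonempty interval $(H,D\delta e^B]$. For $A=D\delta e^B$, the lower limit in (11) is a limit, equal to $e^{-B/\sigma}/D$.*

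**Proof.** By (1), $D\delta\le H$. Thus (10) gives $B>0$, $1<r\le1+\varepsilon$ and $H<D\delta e^B$. For $A>H$, Propositions 4 and 5 show that every limit point of $-\ln M(\sigma K)/\ln(\sigma K)$ lies between $\min\{1/(rD),\kappa\}$ and $\kappa$. Since $r\le1+\varepsilon$, the bound (11) is equivalent to $\kappa\ge1/((1+\varepsilon)D)$, which is (12). For the same reason, the right-hand side of (12) is at least $D\delta e^B$. Finally, if $A=D\delta e^B$, then $\kappa=1/(rD)$ and the two bounds on the limit points coincide. ∎

The original statement asserts that there are schedules (8) achieving (11), with parameters satisfying $A>H$ and (10). Theorem 1 contains this assertion. No upper bound on $A$ is displayed there, but the statement cannot be read as covering every $A>H$: when (12) fails, the last stage is too warm and (11) is false. Proposition 4 alone proves (11) for all the remaining parameters.

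The form of the SC process enters the proof only through irreducibility and the cut inequalities (2). In particular, the case $x=y$ of (A2) is never used, and neither is aperiodicity. Since (2) depends only on the exponential orders of the transition probabilities, no rate is required for the convergence of $U_\tau$ to $U$.
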